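\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diam}{\operatorname{diam}}

\title{\bf Sharp Thresholds for Tracing Trees with Convex Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given points $x_1,\dots,x_n\in\Real^p$ and affinities $w_{ij}\ge0$, convex clustering follows the minimizer of
\[
\frac12\sum_{i=1}^n\|x_i-u_i\|^2+\gamma\sum_{i<j}w_{ij}\|u_i-u_j\|
\]
as $\gamma$ grows. Chi and Steinerberger showed that if the affinities drop by a small enough factor $\eps$ at each level of a tree, then the $u_i$ fuse according to that tree. They gave no value for $\eps$ and did not exclude that unrelated $u_i$ meet and split along the way. We prove that for every tree and almost all data in dimension $p\ge2$, the entire path is free of such events when $\eps$ is below an explicit bound, and we determine the merge heights exactly. We also find how small $\eps$ has to be. For a regular $b$-ary tree on Gaussian data, the critical value has order $n^{-1/(p-1)}$ in fixed dimension and equals $b^{-3/2}$ when $p\gg\log n$. As a byproduct, for almost all data, Gaussian kernel affinities of small bandwidth produce exactly the single-linkage tree.
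\end{abstract}

\section{Introduction}
A hierarchical clustering arranges data in nested groups, which we call folders. Convex clustering \citep{Pel2005,Hoc2011,Lin2011} tries to obtain the folders from one family of convex problems. Each of the distinct points $x_1,\dots,x_n\in\Real^p$ receives a centroid $u_i$, and $u(\gamma)$ is the unique minimizer of
\begin{equation}\label{eq:obj}
E_\gamma(u)=\frac12\sum_{i=1}^n\|x_i-u_i\|^2+\gamma\sum_{i<j}w_{ij}\|u_i-u_j\|,\qquad\gamma\ge0.
\end{equation}
All norms are Euclidean, and $w_{ij}=w_{ji}\ge0$. The clusters at time $\gamma$ are the maximal sets of indices that share a centroid. They form a partition $\cC(\gamma)$ of $[n]=\{1,\dots,n\}$, and one hopes that these partitions assemble into a prescribed tree.

Three points show what can go wrong. Take $x_1=(-1,0)$, $x_2=(1,0)$ and $x_3=(1/2,0)$, and ask for the folder $\{1,2\}$ by setting $w_{12}=1$ and $w_{13}=w_{23}=\eps$. The centroids move continuously along the axis, so $u_1$ and $u_2$ cannot meet without meeting $u_3$, however small $\eps$ is. If $x_3$ is lifted off the axis, the outcome depends on $\eps$. With $n$ points there are many opportunities for such a collision, and the subject of this paper is when all of them are avoided.

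\subsection{Is the Path a Tree?}
\citet{Hoc2011} observed that clusters can split as $\gamma$ increases. \citet{Chiq2017} proved that they never do for unit affinities, nor in one dimension for affinities that decrease with distance. For other affinities, \citet{Jia2020} describe the question as mostly open, and some algorithms simply forbid splits \citep{Tou2022,Zha2025}.

\citet{CS2019} introduced affinities that decay like $1,\eps,\eps^2,\dots$ up the levels of a given tree. Their main theorem states that the path recovers the tree for all $\eps$ below some $\eps_0$ that depends on the data and the tree. Its proof shows that folders fuse and then remain fused. Four matters are left open. The constant $\eps_0$ is not quantified. The fusion times are not determined. Centroids of different folders may meet in between, which the authors expect not to happen generically. Finally, the link to the Gaussian kernel, the usual choice in practice, is informal.

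\subsection{Contributions}
We address all four. Theorem~\ref{thm:main} gives an explicit $\eps_0$ below which the whole path is a dendrogram containing the given tree, together with its exact merge heights. It confirms the generic absence of collisions for $p\ge2$ and refutes it for $p=1$. Theorem~\ref{thm:smooth} shows that, after a random perturbation of arbitrary data, a polynomially small $\eps$ suffices for every tree. Theorem~\ref{thm:sharp} locates the critical $\eps$ for regular trees by matching upper and lower bounds. Theorem~\ref{thm:general} treats affinities without block structure, including the Gaussian kernel.

The closest quantitative result we know is that of \citet{Sun2021}, which extends \citet{Pan2017} to general affinities. It gives an explicit interval of $\gamma$ on which one given partition is recovered. It can be applied to each level of a tree, but it does not exclude collisions or splits between the resulting intervals. In the setting of Theorem~\ref{thm:sharp}, these intervals are all nonempty only if $\eps$ is at most of order $\min\{n^{-2/p},n^{-1/2}\}$. We control the whole path up to order $n^{-1/(p-1)}$, and up to a constant in high dimension. \citet{Rad2017} study the tree produced by the unweighted $\ell_1$ penalty as $n\to\infty$. \citet{Tan2015} relate single linkage to a modification of the dual of the unweighted problem, whereas we obtain it from \eqref{eq:obj} itself.

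Two of our tools are borrowed. Parts (b) and (c) of Lemma~\ref{lem:dec} adapt the cluster characterization of \citet{Chiq2017}, as formulated by \citet{Jia2020}. The upper bound in its part (d), and Lemma~\ref{lem:fuse}, use the dual certificate method of \citet{Pan2017} and \citet{Sun2021}. The perturbation model in Theorem~\ref{thm:smooth} is that of smoothed analysis \citep{Spi2004}.

\subsection{Outline}
Section~\ref{sec:setup} fixes notation and states the main results. Section~\ref{sec:lemmas} presents three lemmas, and Section~\ref{sec:proofs} contains the proofs. Section~\ref{sec:ext} turns to general affinities, and Section~\ref{sec:disc} discusses what remains open.

\section{Setup and Overview of Main Results}\label{sec:setup}

\subsection{Partition Tree}
A partition tree $\cT$ is a sequence $\cP_0,\dots,\cP_L$ of partitions of $[n]$, each strictly coarser than the one before, from the singletons to $\{[n]\}$. The sets in $\cP_l$ are the folders of level $l$; a set that occurs at several levels counts as a separate folder at each. The children of a folder are the folders one level down that it contains. We write $h(i,j)$ for the lowest level at which $i$ and $j$ share a folder. The tree is \emph{$b$-regular} if every folder above level $0$ has exactly $b$ children.

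We say that the path \emph{traces} $\cT$ if
\begin{enumerate}
\item $\cC(\gamma)$ refines $\cC(\gamma')$ whenever $\gamma\le\gamma'$, and
\item each $\cP_l$ equals $\cC(\gamma)$ on an interval of positive length.
\end{enumerate}
Thus centroids that meet never separate, and no two folders of a level touch until that level is complete.

\subsection{Affinities and Model Paths}
\emph{Tree affinities} have the form $w_{ij}=\omega_{h(i,j)}$ with $1=\omega_1>\dots>\omega_L>0$. We call them \emph{geometric} if $\omega_l=\eps^{l-1}$ with $0<\eps<1$, which is the choice of \citet{CS2019}. For $S\subset[n]$, let $\bar x_S$ be the mean of the $x_i$ with $i\in S$. With $m_l$ the size of the smallest folder of level $l$, put
\[
\rho(S)=\max_{i\in S}\sum_{j\notin S}w_{ij},\qquad
\lambda_l=\frac{\max_{F\in\cP_l}\rho(F)}{m_{l-1}\,\omega_l}\le n\,\frac{\omega_{l+1}}{\omega_l}\quad(1\le l<L).
\]

For $1\le l\le L$, define averaged data by $x^l_i=\bar x_A$ for $i\in A\in\cP_{l-1}$. The \emph{model path} $v^l(s)$, $s\ge0$, is the solution path for the data $x^l$ with affinity $1$ inside the folders of level $l$ and $0$ between them. Let $\cQ_l(s)$ be the partition that divides each folder of level $l$ according to the values of $v^l(s)$. For $F\in\cP_l$, let $s_F$ be the first time at which $v^l$ is constant on $F$, and let $D_F$ be the diameter of the set of means of its children. Lemma~\ref{lem:dec} gives $s_F\le D_F/|F|$, with equality if $F$ has two children. Set
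\[
s_l=\max_{F\in\cP_l}s_F,\qquad D_l=\max_{F\in\cP_l}D_F,
\]
and, for $l<L$, define the \emph{clearance}
\[
\delta_l=\min\big\{\|v^l_i(s)-v^l_j(s)\|:\ s\ge0,\ h(i,j)>l\big\}.
\]
The objects in this paragraph depend only on the data and the tree.

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Let $w$ be tree affinities for $\cT$, and put $\gamma_0=0$ and $\gamma_l=s_l/\omega_l$.
\begin{enumerate}
\item[(i)] For $\gamma\ge\max_{k\le l}\gamma_k$, the solution $u(\gamma)$ is constant on every folder of level $l$.
\item[(ii)] If $2\lambda_lD_l<\delta_l$ for $1\le l<L$, then the path traces $\cT$. In particular, if all clearances are positive, geometric affinities trace $\cT$ whenever
\[
\eps<\eps_0=\min_{1\le l<L}\frac{\delta_l}{2nD_l}.
\]
\item[(iii)] Whenever the path traces $\cT$, we have $\gamma_0<\dots<\gamma_L$ and $\cC(\gamma)=\cQ_l(\omega_l\gamma)$ on $[\gamma_{l-1},\gamma_l]$. In particular, $\cP_l$ first appears exactly at $\gamma_l$.
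\item[(iv)] If $p\ge2$, all clearances are positive for Lebesgue almost all data. If $p=1$, they are positive when every folder consists of consecutive points, and otherwise no affinities whatsoever trace $\cT$.
\end{enumerate}
\end{theorem}

The next two theorems replace the data-dependent $\eps_0$ by a rate.

\begin{theorem}\label{thm:smooth}
Let $\cT$ and $a_1,\dots,a_n\in\Real^p$ be arbitrary, and let $x_i\sim N(a_i,\nu^2I/p)$ be independent. For geometric affinities with $\eps\le1/n$ and every $R>0$,
\[
\Prob\big(\text{the path does not trace }\cT,\ \diam\{x_1,\dots,x_n\}\le R\big)\le\frac{n^2}{\eps}\left(\frac{4n^{3/2}\eps R}{\nu}\right)^p.
\]
\end{theorem}

\begin{theorem}\label{thm:sharp}
Let $\cT$ be $b$-regular with $n=b^L$ leaves, where $b,L\ge2$. Let the $x_i$ be independent standard Gaussian vectors in $\Real^p$, and let $\Pi$ be the probability that the path with geometric affinities traces $\cT$.
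\begin{enumerate}
\item[(i)] There are $c,C>0$, depending only on $b$ and $p$, such that for all $\eps\in(0,1)$
\[
1-Cn\eps^{p-1}\le\Pi\le\exp(-cn\eps^{p-1}).
\]
\item[(ii)] For each $\eps\ne b^{-3/2}$ there is $C$, depending only on $b$ and $\eps$, such that for $p\ge C\log n$
\[
\Pi\ge1-\frac1n\quad\text{if }\eps<b^{-3/2},\qquad\qquad\Pi\le\frac1n\quad\text{if }\eps>b^{-3/2}.
\]
\end{enumerate}
\end{theorem}

\noindent\textbf{Remarks}
\begin{enumerate}
\item The heights in Theorem~\ref{thm:main}(iii) carry no error term. Other folders bend the trajectories of a folder's children, but they do not change the times at which the children merge.
\item If the folders of level $l$ have disjoint convex hulls, then $\delta_l$ is at least the smallest gap between the hulls. For a $b$-regular tree and $\eps\le1/(2b)$ we have $\lambda_l\le2b^2\eps$. So when the gaps are at least a fixed fraction of $D_l$, a constant $\eps$ works for all $n$ and $p$.
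\item The formula for $\eps_0$ cannot be improved in general by more than a constant factor. Let $n=2m+2$, $\cP_1=\{\{1,2\},G,H\}$ with $|G|=|H|=m$, and $\cP_2=\{\{1,2\},G\cup H\}$. By Theorem~\ref{thm:main}(iii), tracing requires
\begin{equation}\label{eq:nec}
\eps<\frac{s_2}{s_1}\le\frac{\|\bar x_G-\bar x_H\|}{m\|x_1-x_2\|}.
\end{equation}
If $G$ and $H$ shrink to two points far from the segment $[x_1,x_2]$, the ratio of the right side to $\eps_0$ tends to $4+4/m$.
\item If $R\ge\nu$ and $p\ge4\log_2(nR/\nu)$, then $\eps\le n^{-3/2}\nu/(8R)$ makes the bound in Theorem~\ref{thm:smooth} at most $8n^{-1/2}$. This order is optimal over all trees. In the previous example take $R$ at least a large multiple of $\nu$, $\|a_1\|=R/2$, and all other $a_i=0$. The right side of \eqref{eq:nec} is then of order $n^{-3/2}\nu/R$ with high probability.
\end{enumerate}

\section{Decoupling and a Geometric Lemma}\label{sec:lemmas}
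We first record some standard facts. Let $V(\cP)$ be the space of configurations that are constant on the parts of a partition $\cP$, and put $w(A,B)=\sum_{i\in A,j\in B}w_{ij}$. A configuration $y$ minimizes $E_\gamma$ on $V(\cP)$ if and only if
\begin{equation}\label{eq:kkt}
|A|(\bar x_A-y_A)=\gamma\sum_{B\in\cP,\,B\ne A}w(A,B)z_{AB}\qquad(A\in\cP)
\end{equation}
for some $z_{AB}=-z_{BA}$ of norm at most $1$ that equal $(y_A-y_B)/\|y_A-y_B\|$ when $y_A\ne y_B$. For the partition into singletons this characterizes $u(\gamma)$. The centroids lie in the convex hull of the data, since projecting onto it does not increase the energy.

We use one perturbation principle repeatedly.
\begin{quote}
(P) Adding a convex $\Lambda$-Lipschitz function $g$ to a $1$-strongly convex function moves its minimizer, on any subspace, by at most $\Lambda$.
\end{quote}
Indeed, for the old and new minimizers $y$ and $y'$, the two strong convexity inequalities add up to $\|y-y'\|^2\le g(y)-g(y')$. It follows that $u(\gamma)$ is $1$-Lipschitz in the data and that
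\begin{equation}\label{eq:lip}
\|u(\gamma)-u(\gamma')\|\le|\gamma-\gamma'|\,\sqrt n\,\max_i\sum_{j\ne i}w_{ij}.
\end{equation}
We also use that $a\mapsto a/\|a\|$ is $r^{-1}$-Lipschitz on $\{\|a\|\ge r\}$.

Let $u^S(\gamma)$ solve the \emph{isolated} problem, in which all points outside $S$ are deleted. Call $S$ a \emph{block} if, for each $k\notin S$, the affinity $w_{ik}$ is the same for all $i\in S$. In the first lemma the data need not be distinct.

\begin{lemma}\label{lem:dec}
Let $S\subset[n]$ be nonempty.
\begin{enumerate}
\item[(a)] $\|u(\gamma)|_S-u^S(\gamma)\|\le\gamma\rho(S)\sqrt{|S|}$ and $\|\bar u_S(\gamma)-\bar x_S\|\le\gamma\rho(S)$.
\item[(b)] If $S$ is a block and $u^S(\gamma)$ is constant, then $u(\gamma')$ is constant on $S$ for all $\gamma'\ge\gamma$.
\item[(c)] If $S$ is a block and a cluster of $u(\gamma)$, then $u^S(\gamma)$ is constant.
\item[(d)] Suppose that all affinities in $S$ equal $1$, and let $d$ and $D$ be the smallest and largest nonzero distances between its data. Then $u^S$ first becomes constant at a time in $[d/|S|,D/|S|]$.
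\end{enumerate}
\end{lemma}

Translating the data of a folder translates its isolated path. By part (a), two folders can therefore collide only if the difference of their means lies close to a curve determined by their shapes. The following geometric lemma measures this event. The curve uses up one dimension, which is the source of the exponent $p-1$.

\begin{lemma}\label{lem:tube}
Let $Z$ be Gaussian in $\Real^p$ with covariance $\theta^2I/p$ and any mean, and let $\psi$ be a curve of length $\ell\ge0$. Then for all $r>0$
\[
\Prob\big(\operatorname{dist}(Z,\psi)\le r\big)\le\Big(1+\frac\ell r\Big)\Big(\frac{4r}\theta\Big)^p.
\]
\end{lemma}

To show that collisions do occur, we need a test for fusion.

\begin{lemma}\label{lem:fuse}
Let $\cP'$ arise from $\cP$ by merging $A$ and $B$ into $F$. Let $y$ and $y'$ minimize $E_\gamma$ on $V(\cP)$ and $V(\cP')$, and let $z_{FK}$ be multipliers for $y'$ in \eqref{eq:kkt}. Put
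\[
\mu=\frac{|A||B|}{|F|},\qquad f=\sum_{K\in\cP',\,K\ne F}\Big(\frac{w(A,K)}{|A|}-\frac{w(B,K)}{|B|}\Big)z_{FK}.
\]
If $\|\bar x_A-\bar x_B-\gamma f\|\le\gamma w(A,B)/\mu$, then $y=y'$. The converse holds if $y'_F\ne y'_K$ for all $K\ne F$.
\end{lemma}

\section{Proofs}\label{sec:proofs}

\subsection{The Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:dec}]
(a) Freeze the centroids outside $S$ at their optimal values. Then $u|_S$ minimizes the isolated energy $E^S_\gamma$ plus a convex $\gamma\rho(S)\sqrt{|S|}$-Lipschitz function, and (P) applies. For the second bound, sum \eqref{eq:kkt} over $i\in S$; the terms inside $S$ cancel.

(b) By \eqref{eq:kkt}, $u^S(\gamma)$ is constant, necessarily with value $\bar x_S$, if and only if
\begin{equation}\label{eq:coll}
x_i-\bar x_S=\gamma\sum_{j\in S,\,j\ne i}w_{ij}z_{ij}\qquad(i\in S)
\end{equation}
has an antisymmetric solution with $\|z_{ij}\|\le1$. Rescaling $z$ shows that $u^S(\gamma')$ is constant too. The identity
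\[
E^S_{\gamma'}(y)=E^S_{\gamma'}(y-\bar y_S+\bar x_S)+\tfrac12|S|\,\|\bar y_S-\bar x_S\|^2
\]
now shows that the constant configuration minimizes $E^S_{\gamma'}$ among those with any given mean. Replace each $u_i(\gamma')$, $i\in S$, by $\bar u_S(\gamma')$. This does not increase $E^S_{\gamma'}$. Since $S$ is a block, by Jensen's inequality it does not increase $\sum_{i\in S}w_{ik}\|u_i-u_k\|$ for any $k\notin S$. By uniqueness of the minimizer, it changes nothing.

(c) The vector $\sum_{k\notin S}w_{ik}z_{ik}$ is the same for all $i\in S$. Subtracting from \eqref{eq:kkt} its average over $S$ gives \eqref{eq:coll}.

(d) For $\gamma=D/|S|$, the vectors $z_{ij}=(x_i-x_j)/D$ solve \eqref{eq:coll}. Conversely, take the inner product of \eqref{eq:coll} with $x_i-\bar x_S$ and sum over $S$. This gives $|S|^{-1}\sum_{i<j}\|x_i-x_j\|^2\le\gamma\sum_{i<j}\|x_i-x_j\|$, so $\gamma\ge d/|S|$.
\end{proof}

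\begin{proof}[Proof of Lemma~\ref{lem:tube}]
At most $1+\ell/r$ balls of radius $2r$ cover the $r$-neighborhood of $\psi$. Each has volume at most $(2\pi e/p)^{p/2}(2r)^p$, the density of $Z$ is at most $(p/(2\pi\theta^2))^{p/2}$, and $2\sqrt e<4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fuse}]
We test $y'$ in \eqref{eq:kkt} for $\cP$, keeping its multipliers and setting $z_{AK}=z_{BK}=z_{FK}$. The equations for the parts $K\ne A,B$ hold, and so does the sum of the equations for $A$ and $B$. Dividing the latter two by $|A|$ and $|B|$ and subtracting leaves the single condition
\[
\bar x_A-\bar x_B-\gamma f=\gamma w(A,B)z_{AB}/\mu.
\]
It can be met with $\|z_{AB}\|\le1$ exactly when the stated inequality holds. If $y=y'$ and $y'_F\ne y'_K$ for all $K\ne F$, then our choice of $z_{AK}$ and $z_{BK}$ is forced, which proves the converse.
\end{proof}

\subsection{Main Theorem}
\textbf{Outline.} As in \citet{CS2019}, we go up the tree one level at a time. Once level $l-1$ is fused, the path agrees with the solution path $U^l(s)$ for the data $x^l$ and the affinities $\min\{1,w_{ij}/\omega_l\}$. We show that the only obstacle to tracing is a failure of one of the conditions
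\[
(N_l)\qquad U^l_i(s)\ne U^l_j(s)\quad\text{whenever }0\le s\le s_l\text{ and }h(i,j)>l,
\]
of which $(N_L)$ is vacuous. We then verify $(N_l)$ by comparing $U^l$ with $v^l$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every subset of a folder $F\in\cP_l$ is a block, both for $U^l$ and for the isolated problem on $F$, whose solution is $v^l|_F$. By Lemma~\ref{lem:dec}(b), $U^l(s)$ and $v^l(s)$ lie in $V(\cP_{l-1})$ for all $s$, and they are constant on $F$ for $s\ge s_F$. By parts (b) and (c), $\cQ_l(s)$ only coarsens as $s$ grows, and it equals $\cP_l$ exactly for $s\ge s_l$. We need two more observations.

\smallskip
(A) \emph{If $u(\gamma)\in V(\cP_{l-1})$, then $u(\gamma)=U^l(\omega_l\gamma)$.} Both lie in $V(\cP_{l-1})$, and on this space the two energies differ by a constant.

(B) \emph{If every cluster of $U^l(s)$ lies in a folder of level $l$, then these clusters form $\cQ_l(s)$.} By Lemma~\ref{lem:dec}(c), the isolated solution on any part of either partition is constant. By Lemma~\ref{lem:dec}(b), that part lies in a part of the other partition.

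\smallskip
(i) This is trivial for $l=0$. If it holds for $l-1$, then (A) gives $u(\gamma)=U^l(\omega_l\gamma)$ for $\gamma\ge\max_{k<l}\gamma_k$, and the right side lies in $V(\cP_l)$ once $\gamma\ge\gamma_l$.

\smallskip
(ii) We first show that
\begin{equation}\label{eq:crit}
(N_1),\dots,(N_{L-1})\text{ together imply that the path traces }\cT.
\end{equation}
Assume inductively that $\gamma_0<\dots<\gamma_{l-1}$ and $\cC(\gamma_{l-1})=\cP_{l-1}$. For $l=1$ this holds because the data are distinct. Since $\cP_l\ne\cP_{l-1}$, part (i) forces $\gamma_l>\gamma_{l-1}$. By (i), (A), $(N_l)$ and (B), we have $\cC(\gamma)=\cQ_l(\omega_l\gamma)$ on $[\gamma_{l-1},\gamma_l]$. So $\cC$ only coarsens on this interval and $\cC(\gamma_l)=\cP_l$. By (i) and continuity, $\cC(\gamma)=\cP_l$ also slightly beyond $\gamma_l$, and $\cC(\gamma)=\cP_L$ for all $\gamma\ge\gamma_L$. This proves \eqref{eq:crit}.

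Now let $i\in A\subset F$ with $A\in\cP_{l-1}$ and $F\in\cP_l$, and write $m=m_{l-1}$. For the affinities of $U^l$, the quantity $\rho(F)$ is at most $m\lambda_l$. If $s\le s_F\le D_l/|F|$, we use the first bound of Lemma~\ref{lem:dec}(a). Both paths are constant on $A$, so
\[
\|U^l_i(s)-v^l_i(s)\|\le s\,m\lambda_l\sqrt{\frac{|F|}{|A|}}\le\frac{m\lambda_lD_l}{\sqrt{|F||A|}}\le\lambda_lD_l.
\]
If $s_F\le s\le s_l$, both paths are constant on $F$. The second bound and $s_l\le D_l/m$ give $\|U^l_i(s)-v^l_i(s)\|\le s\,m\lambda_l\le\lambda_lD_l$. Hence $2\lambda_lD_l<\delta_l$ implies $(N_l)$. The statement about $\eps_0$ follows from $\lambda_l\le n\eps$. Its denominators are positive because $D_1>0$ and $D_{l+1}\ge\delta_l$.

\smallskip
(iii) Let $t_l=\inf\{\gamma:\cC(\gamma)=\cP_l\}$. Continuity of $u$ and monotonicity of $\cC$ give $\cC(t_l)=\cP_l$ and $0=t_0<\dots<t_L$. On $[t_{l-1},t_l]$, (A) and (B) give $\cC(\gamma)=\cQ_l(\omega_l\gamma)$. The left side equals $\cP_l$ only at the right endpoint, so $\omega_lt_l=s_l$.

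\smallskip
(iv) Let $i\in G$ and $j\in H$ for distinct $G,H\in\cP_l$. Then
\begin{equation}\label{eq:curve}
v^l_i(s)-v^l_j(s)=\bar x_G-\bar x_H-\psi_{ij}(s),
\end{equation}
where $\psi_{ij}$ depends only on the \emph{residuals of level $l$}, namely the vectors $x_k-\bar x_F$ for $k\in F\in\cP_l$. The curve $\psi_{ij}$ is Lipschitz by \eqref{eq:lip}, so its image is a null set when $p\ge2$. The residuals and the folder means are complementary linear coordinates on the data, and Fubini's theorem gives $\delta_l>0$ almost everywhere.

Let $p=1$. If all folders consist of consecutive points, then the folders of each level have disjoint convex hulls and $\delta_l>0$. Otherwise $x_i<x_k<x_j$ for some folder $F$ with $i,j\in F$ and $k\notin F$. If the path traced $\cT$, then $u_k$ would differ from $u_i$ and $u_j$ up to and including a time at which $F$ is a cluster. By continuity $u_i<u_k<u_j$ at that time, which is absurd.
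\end{proof}

\subsection{Perturbed Data}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Put $r=2n\eps R$. By Theorem~\ref{thm:main}(ii), the event in question implies that $D_l\le R$ and $\delta_l\le r$ for some $l<L$. Fix $l$ and condition on the residuals of level $l$, which determine $D_l$ and are independent of the folder means. Assume $D_l\le R$, and let $\ell_i$ be the length of the curve $v^l_i$. By Cauchy--Schwarz and \eqref{eq:lip}, for $F\in\cP_l$,
\[
\sum_{i\in F}\ell_i\le\sqrt{|F|}\int_0^{s_F}\Big\|\frac{d}{ds}v^l|_F\Big\|\,ds\le|F|^2s_F\le|F|R.
\]
In \eqref{eq:curve}, $\psi_{ij}$ has length at most $\ell_i+\ell_j$, and $\bar x_G-\bar x_H$ has covariance $\theta^2I/p$ with $\theta^2=\nu^2(1/|G|+1/|H|)\ge4\nu^2/n$. Summing Lemma~\ref{lem:tube} over pairs bounds the conditional probability of $\delta_l\le r$ by
\[
\Big(\frac{n^2}2+\frac{n^2R}r\Big)\Big(\frac{2r\sqrt n}\nu\Big)^p\le\frac n\eps\Big(\frac{4n^{3/2}\eps R}\nu\Big)^p.
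\]
There are fewer than $n$ levels.
\end{proof}

\subsection{The Threshold in Fixed Dimension}
Regular trees are self-similar. Divide the energy of $U^l$ on $V(\cP_{l-1})$ by $b^{l-1}$ and rescale time. The result is problem \eqref{eq:obj} for the $b$-regular tree with $n/b^{l-1}$ leaves, the same $\eps$, and the data $(\bar x_A)_{A\in\cP_{l-1}}$. Hence $(N_l)$ is condition $(N_1)$ for these data, or for any positive multiple of them. Moreover, if $b\eps<1$, a folder $G$ of level $k\ge0$ satisfies
\begin{equation}\label{eq:rho}
\rho(G)\le\sum_{g>k}b^g\eps^{g-1}\le\frac{b(b\eps)^k}{1-b\eps}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(i)]
Throughout, $c$ and $C$ denote positive constants that depend only on $b$ and $p$.

\smallskip
\emph{Lower bound.} We may assume that $p\ge2$, $n\eps^{p-1}\le1$, $b\eps\le1/2$ and $b^{2p}\eps^{p-1}\le1/2$, since otherwise the bound is trivial for large $C$. By \eqref{eq:crit} and self-similarity, it suffices to show that $(N_1)$ fails with probability at most $CN\eps^{p-1}$ for a tree with $N\le n$ leaves, and then to sum over $N=n,n/b,\dots$.

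Let $h(i,j)=k+1$ with $k\ge1$, and let $G\ni i$ and $H\ni j$ be folders of level $k$. Condition on the residuals of level $k$. They determine $s_F$ for all $F\in\cP_1$, as well as the curve $\psi$ defined by
\[
u^G_i(\gamma)-u^H_j(\gamma)=Z-\psi(\gamma),\qquad Z=\bar x_G-\bar x_H\sim N(0,2b^{-k}I),
\]
and they are independent of $Z$. Let $T>0$ be a function of the residuals. If $u_i(\gamma)=u_j(\gamma)$ for some $\gamma\le T$, then Lemma~\ref{lem:dec}(a) and \eqref{eq:rho} give
\begin{equation}\label{eq:near}
\|Z-\psi(\gamma)\|\le4b^{1+k/2}(b\eps)^kT.
\end{equation}
By \eqref{eq:lip} and \eqref{eq:rho}, $\psi$ has length at most $4b^{1+k/2}T$ on $[0,T]$. By Lemma~\ref{lem:tube}, such a collision has conditional probability at most
\begin{equation}\label{eq:pair}
2(b\eps)^{-k}\big(16\,b^{1+k}(b\eps)^kT\big)^p=CT^p\big(b^{2p-1}\eps^{p-1}\big)^k.
\end{equation}
There are at most $Nb^{k+1}$ pairs with $h(i,j)=k+1$. Also $s_1\le\max_i\|x_i\|$, so $\mathbb E s_1^p\le C(\log n)^{p/2}$. Taking $T=s_1$, the pairs with $k\ge2$ contribute at most $CN\eps^{2p-2}(\log n)^{p/2}$ in total.

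For $k=1$, take $T=\max\{s_G,s_H\}$ in \eqref{eq:pair}. Then $\mathbb ET^p\le C$, and collisions up to time $T$ contribute at most $CN\eps^{p-1}$. At later times $\psi=0$. By \eqref{eq:near} with $s_1$ in place of $T$, a later collision up to time $s_1$ requires $\|Z\|\le C\eps s_1$. These contribute at most $CN\eps^p(\log n)^{p/2}$. Since $2p-2\ge p$ and $\eps(\log n)^{p/2}\le n^{-1/(p-1)}(\log n)^{p/2}\le C$, the three contributions sum to at most $CN\eps^{p-1}$.

\smallskip
\emph{Upper bound.} For each of the $n/b^2$ folders $K\in\cP_2$, we find an event of probability at least $c\eps^{p-1}$ that depends only on the data in $K$ and prevents tracing. Independence then gives the bound. Let $G$ and $H$ be two children of $K$.

Suppose first that $\eps>b^{-4}$. By Theorem~\ref{thm:main}(iii), tracing implies $\cQ_2(\eps s_1)=\cP_1$, hence $s_K>\eps s_1\ge b^{-4}s_G$. By Lemma~\ref{lem:dec}(d), this is false if $D_K$ is less than $b^{-3}$ times the smallest distance in $G$. That event is open and nonempty, so its probability is at least $c$.

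Now let $\eps\le b^{-4}$, and label the points so that $1\in G$ and $2\in H$. Let $y(\gamma)$ minimize $E_\gamma$ subject to $y_1=y_2$, and let $y^K(\gamma)$ do the same in the isolated problem on $K$. As in Lemma~\ref{lem:dec}(a), principle (P) and \eqref{eq:rho} give
\begin{equation}\label{eq:yK}
\|y(\gamma)|_K-y^K(\gamma)\|\le2b^4\eps^2\gamma.
\end{equation}
The path $y^K$ depends only on $\xi=(x_1+x_2)/2$ and the other data in $K$, and these are independent of $x_1-x_2$. Condition on them. Fix a unit vector $e$. With probability at least $c$, the data of $G\setminus\{1\}$ lie within $1$ of $\xi-10e$ and those of $H\setminus\{2\}$ lie within $1$ of $\xi+10e$. Assume that this is so.

Let $\gamma\le\gamma_*=1/(2b)$. By \eqref{eq:kkt} and \eqref{eq:rho}, each centroid of $y$ or $y^K$ is within $1$ of its position at time $0$. So $y_1-y_k$ and $y^K_1-y^K_k$ are within $3$ of $10e$ for $k\in G\setminus\{1\}$, and within $3$ of $-10e$ for $k\in H\setminus\{2\}$. The difference $w_{1k}-w_{2k}$ is $1-\eps$ in the first case, $-(1-\eps)$ in the second, and $0$ for all other $k\ne1,2$. Hence the continuous curve
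\[
\psi(\gamma)=\gamma\sum_{k\in(G\cup H)\setminus\{1,2\}}(w_{1k}-w_{2k})\frac{y^K_1-y^K_k}{\|y^K_1-y^K_k\|}
\]
satisfies
\[
\beta\gamma/2\le\langle\psi(\gamma),e\rangle\le\|\psi(\gamma)\|\le\beta\gamma\le1,\qquad\beta=2(b-1)(1-\eps)\ge1.
\]
As $\gamma$ runs through $[\gamma_*/4,\gamma_*]$, the coordinate $\langle\psi,e\rangle$ covers an interval of length at least $\gamma_*/4$. Slicing orthogonally to $e$, we see that the $(\eps\gamma_*/4)$-neighborhood of this arc has volume at least $c\eps^{p-1}$. It lies in the ball of radius $2$ about the origin, where the density of $x_1-x_2$ is at least $c$. So with probability at least $c\eps^{p-1}$, some $\gamma\in[\gamma_*/4,\gamma_*]$ satisfies $\|x_1-x_2-\psi(\gamma)\|\le\eps\gamma$.

At this $\gamma$ apply Lemma~\ref{lem:fuse} to the partition into singletons, with $A=\{1\}$ and $B=\{2\}$. The vector $\gamma f$ is $\psi(\gamma)$ with $y$ in place of $y^K$. By \eqref{eq:yK}, the two differ by at most $\beta\gamma\cdot\frac47b^4\eps^2\gamma\le\eps\gamma$, whatever the data outside $K$. Thus $\|x_1-x_2-\gamma f\|\le2\eps\gamma=\gamma w_{12}/\mu$, and $u(\gamma)=y(\gamma)$. Then $u_1=u_2\ne u_k$ for $k\in G\setminus\{1\}$. So $\cC(\gamma)$ is neither finer nor coarser than $\cP_1$, and the path does not trace $\cT$.
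\end{proof}

\subsection{The Threshold in High Dimension}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii)]
Let $\eta\in(0,1/4)$, to be chosen in terms of $b$ and $\eps$. For each $l$, the vectors $\sqrt{b^l/p}\,\bar x_A$, $A\in\cP_l$, are independent $N(0,I/p)$. By Bernstein's inequality and a union bound, if $p\ge C\eta^{-2}\log n$, then with probability at least $1-1/n$ their Gram matrix is entrywise within $\eta$ of the identity for every $l$. We work on this event. Squared distances between these vectors lie in $[2-4\eta,2+4\eta]$, so Lemma~\ref{lem:dec}(d) gives
\[
\frac{s_2}{s_1}\le b^{-3/2}\sqrt{\frac{1+2\eta}{1-2\eta}}.
\]
Tracing requires $\gamma_1<\gamma_2$, that is, $\eps<s_2/s_1$. For $\eps>b^{-3/2}$ and small $\eta$ this fails.

Now let $\kappa=b^{3/2}\eps<1$ and $\bar\gamma=\sqrt{2/\kappa}\,/b$. By \eqref{eq:crit} and self-similarity, it suffices to prove $(N_1)$ for any $b^M$ points, $M\ge2$, whose Gram matrix is entrywise within $\eta$ of the identity, with $\eta$ independent of $M$. For small $\eta$ such points have $s_1\le\sqrt{2+4\eta}/b\le\bar\gamma$. We show that no collision occurs for $\gamma\le\bar\gamma$.

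\smallskip
\emph{Orthonormal data.} Let $y(\gamma)$ be the path for the standard basis $(e_i)$ of $\Real^{b^M}$. Each automorphism of the tree induces an isometry that permutes the data, and automorphisms act transitively on pairs with a given value of $h$. By uniqueness, $\|y_i-y_j\|=\Delta_{h(i,j)}$ for continuous functions $\Delta_k$ of $\gamma$.

Suppose that $\gamma\le\bar\gamma$ and $\Delta_2,\dots,\Delta_M>0$. Then $z_{ij}=(y_i-y_j)/\Delta_{h(i,j)}$ whenever $h(i,j)\ge2$. Let $G$ and $H$ be two children of a folder of level $k\ge2$. Average \eqref{eq:kkt} over $G$ and over $H$, so that the terms inside each cancel, and subtract. This gives
\[
\bar e_G-\bar e_H=\Big(1+\gamma\frac{b^k\eps^{k-1}}{\Delta_k}+\gamma\sum_{g=k+1}^M\frac{(b^g-b^{g-1})\eps^{g-1}}{\Delta_g}\Big)(\bar y_G-\bar y_H).
\]
The factor in parentheses is at most $\alpha_k=1+\bar\gamma\sum_{g=k}^Mb^g\eps^{g-1}/\Delta_g$. Since $\|\bar y_G-\bar y_H\|\le\Delta_k$, we get $\Delta_k\ge\sqrt{2/b^{k-1}}/\alpha_k$. Therefore
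\[
\alpha_k-\alpha_{k+1}=\frac{\bar\gamma b^k\eps^{k-1}}{\Delta_k}\le\kappa^{k-3/2}\alpha_k,\qquad\alpha_{M+1}=1.
\]
It follows that $1/\alpha_k\ge c_\kappa=\prod_{g=2}^\infty(1-\kappa^{g-3/2})>0$, and so
\[
\Delta_k\ge c_\kappa\sqrt{2/b^{k-1}}\qquad(2\le k\le M).
\]
The $\Delta_k$ are positive at $\gamma=0$ and obey this bound as long as they are all positive. By continuity they obey it on all of $[0,\bar\gamma]$. The triangle inequality gives $\Delta_2\le2\Delta_k$, so $\Delta_k\ge\Delta_*=c_\kappa/\sqrt{2b}$ for all $k\ge2$. The constant $\Delta_*$ does not depend on $M$.

\smallskip
\emph{Nearly orthonormal data.} Since $\kappa<1$, we can fix $k\ge1$ with
\[
\bar\gamma\sqrt{2b^k}\,\frac{b(b\eps)^k}{1-b\eps}=\frac{\sqrt2\,b\bar\gamma}{1-b\eps}\,\kappa^k\le\frac{\Delta_*}{10}.
\]
Given $i,j$ with $h(i,j)\ge2$, let $S$ be the union of their folders of level $\min\{k,M\}$. By Lemma~\ref{lem:dec}(a) and \eqref{eq:rho}, both $\|u|_S-u^S\|$ and $\|y|_S-y^S\|$ are at most $\Delta_*/10$ on $[0,\bar\gamma]$. The data in $S$, with Gram matrix $\Sigma$, are isometric to the columns of $\Sigma^{1/2}$, and in the Frobenius norm
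\[
\|\Sigma^{1/2}-I\|\le\|\Sigma-I\|\le2b^k\eta.
\]
The isolated solution is $1$-Lipschitz in the data, so $\|u^S_i-u^S_j\|\ge\|y^S_i-y^S_j\|-4b^k\eta$. Altogether $\|u_i-u_j\|\ge\frac35\Delta_*-4b^k\eta$, which is positive for $\eta\le\Delta_*/(8b^k)$.
\end{proof}

\section{Extensions of the Main Theorem}\label{sec:ext}
Affinities used in practice are not constant between folders, and many of them vanish. Folders are then no longer blocks, and parts (b) and (c) of Lemma~\ref{lem:dec} are unavailable. For trees with one merge per level, a separation between the \emph{largest} affinities at successive levels is still enough.

\begin{theorem}\label{thm:general}
Suppose that each $\cP_l$ arises from $\cP_{l-1}$ by merging two folders $A_l$ and $B_l$, and that all clearances are positive. Let $w$ be any affinities for which the numbers $\omega_l=\max\{w_{ij}:h(i,j)\ge l\}$, $1\le l\le L$, are positive and satisfy
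\[
\eps_l=\frac{\omega_{l+1}}{\omega_l}\le\min\Big\{\frac1{n^2},\ \frac{\delta_l}{2n^{5/2}D_l}\Big\}\qquad(1\le l<L).
\]
Then the path traces $\cT$. With $\eps_L=0$, the time $\gamma_l$ at which $A_l$ and $B_l$ merge satisfies
\[
\Big|\frac{t_l}{\gamma_l}-1\Big|\le\frac{n^2\eps_l}4,\qquad\text{where}\quad t_l=\frac{|A_l||B_l|}{|A_l|+|B_l|}\cdot\frac{\|\bar x_{A_l}-\bar x_{B_l}\|}{w(A_l,B_l)}.
\]
\end{theorem}

\begin{proof}
Let $y^l(\gamma)$ minimize $E_\gamma$ on $V(\cP_l)$, so that $y^0=u$. Fix $l$, drop it from $A_l$, $B_l$ and $t_l$, and use the notation of Lemma~\ref{lem:fuse}. The maximum defining $\omega_l$ is attained between $A$ and $B$, so $W=w(A,B)\ge\omega_l$. Put $a=W/\mu$ and $\rho=n\eps_lW$. Then $at=D_l>0$, and $\mu\le n/4$ gives $\rho\le n^2\eps_la/4\le a/4$. The number $\rho$ bounds the total affinity between a point and the complement of its folder of level $l$. It also bounds the sum of the absolute values of the coefficients in $f$.

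The part of the penalty $\sum w_{ij}\|u_i-u_j\|$ with $h(i,j)>l$ is $\sqrt n\rho$-Lipschitz. Without it, the minimizer on $V(\cP_{l-1})$ would be $v^l(\gamma W/(|A||B|))$ and the minimizer on $V(\cP_l)$ would be $v^l(s_l)$. For $l<L$ we have
\begin{equation}\label{eq:small}
2t\sqrt n\rho=2\mu D_ln^{3/2}\eps_l\le\delta_l/4.
\end{equation}
By (P), for $\gamma\le2t$, centroids in different folders of level $l$ are therefore at least $\delta_l/2$ apart, both in $y^{l-1}(\gamma)$ and in $y^l(\gamma)$. Also by (P), $y^l$ is $\sqrt n\rho$-Lipschitz in $\gamma$. So on $[0,2t]$ the $z_{FK}$ are unit vectors with Lipschitz constant at most $4\sqrt n\rho/\delta_l$, which is at most $1/(2t)$ by \eqref{eq:small}. Hence $\gamma f(\gamma)$ is $2\rho$-Lipschitz there. For $l=L$ this is trivial, since $f=0$.

As $2\rho<a$, the function
\[
\phi(\gamma)=\|\bar x_A-\bar x_B-\gamma f(\gamma)\|-a\gamma
\]
is continuous and strictly decreasing on $[0,2t]$. Moreover $\phi(0)>0$, while for $\gamma\ge2t$ and any choice of multipliers $\phi(\gamma)\le at-\frac34a\gamma<0$. Let $\gamma_l$ be its unique zero. Then $|at-a\gamma_l|\le\rho\gamma_l$, which gives the stated estimate.

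By Lemma~\ref{lem:fuse}, $y^{l-1}(\gamma)=y^l(\gamma)$ if and only if $\gamma\ge\gamma_l$. For $\gamma<\gamma_l$ this means that $y^{l-1}_A\ne y^{l-1}_B$, so the clusters of $y^{l-1}(\gamma)$ are exactly $\cP_{l-1}$. The clusters of $y^l(\gamma_l)$ are exactly $\cP_l$. For $l<L$ this gives $y^l(\gamma_l)\ne y^{l+1}(\gamma_l)$, and thus $\gamma_l<\gamma_{l+1}$. With $\gamma_0=0$ and $\gamma_{L+1}=\infty$, we conclude that $u=y^0=\dots=y^l$ and $\cC=\cP_l$ on $[\gamma_l,\gamma_{l+1})$.
\end{proof}

Recall that single linkage repeatedly merges the two folders that contain the closest pair of points not yet joined. Let $r_l$ be the distance of that pair at step $l$. The next statement, proved in the Appendix, identifies the tree that the Gaussian kernel recovers at small bandwidth.

\begin{corollary}
For every $p\ge1$ and almost all data there is $\sigma_0>0$ such that, for $0<\sigma<\sigma_0$, the path with affinities $w_{ij}=\exp(-\|x_i-x_j\|^2/\sigma)$ traces the single-linkage tree. Its merge times satisfy $\sigma\log\gamma_l\to r_l^2$ as $\sigma\to0$. The same holds if the affinities are set to zero outside any graph that contains the Euclidean minimum spanning tree.
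\end{corollary}

\section{Discussion}\label{sec:disc}
Two different obstacles limit the decay factor. In fixed dimension, the first to appear is the capture of a passing centroid by the wrong folder, which gives the rate $n^{-1/(p-1)}$. In high dimension such encounters disappear, and the only requirement is that each level finish before the next one does. From one level to the next, folders grow by a factor $b$ and their means draw closer by a factor $\sqrt b$, which gives $b^{-3/2}$. The data in Theorem~\ref{thm:sharp} are pure noise, so a clean dendrogram may reflect only the affinities that were supplied.

Our results use the Euclidean norm and the quadratic loss, whereas \citet{CS2019} also sketch their fusion argument for other choices. The Corollary makes no claim for bandwidths above $\sigma_0$, which can be small. We have not determined the critical $\eps$ when $p/\log n$ tends to a constant, nor the best power of $n$ in Theorem~\ref{thm:smooth} for fixed $p$.

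\appendix
\section{Proof of the Corollary}
\begin{proof}
For almost all data the pairwise distances are distinct. Single linkage then makes one merge per level, and $r_1<\dots<r_{n-1}$ are the edge lengths of the minimum spanning tree. There are finitely many partition trees on $[n]$. So for $p\ge2$, Theorem~\ref{thm:main}(iv) shows that almost all data have positive clearances for all of them at once, and in particular for the single-linkage tree. For $p=1$, its folders consist of consecutive points and the clearances are again positive.

With or without sparsification, $\omega_l=\exp(-r_l^2/\sigma)$. The hypothesis of Theorem~\ref{thm:general} therefore holds for
\[
\sigma<\sigma_0=\min_{1\le l<n-1}\frac{r_{l+1}^2-r_l^2}{\log\max\{n^2,\ 2n^{5/2}D_l/\delta_l\}}.
\]
Finally, $\omega_l\le w(A_l,B_l)\le n^2\omega_l$ and $3/4\le t_l/\gamma_l\le5/4$. Hence $\log\gamma_l=r_l^2/\sigma+O(1)$ as $\sigma\to0$.
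\end{proof}

\begin{thebibliography}{99}
\bibitem[Chi and Steinerberger(2019)]{CS2019}
Chi, E.~C. and Steinerberger, S. (2019), ``Recovering Trees with Convex Clustering,'' \emph{SIAM Journal on Mathematics of Data Science}, 1, 383--407. We refer to the version arXiv:1806.11096 of June 2018.

\bibitem[Chiquet et~al.(2017)]{Chiq2017}
Chiquet, J., Gutierrez, P., and Rigaill, G. (2017), ``Fast Tree Inference with Weighted Fusion Penalties,'' \emph{Journal of Computational and Graphical Statistics}, 26, 205--216.

\bibitem[Hocking et~al.(2011)]{Hoc2011}
Hocking, T.~D., Joulin, A., Bach, F., and Vert, J.-P. (2011), ``Clusterpath: An Algorithm for Clustering Using Convex Fusion Penalties,'' in \emph{Proceedings of the 28th International Conference on Machine Learning}.

\bibitem[Jiang et~al.(2020)]{Jia2020}
Jiang, T., Vavasis, S., and Zhai, C.~W. (2020), ``Recovery of a Mixture of Gaussians by Sum-of-Norms Clustering,'' \emph{Journal of Machine Learning Research}, 21, 1--16.

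\bibitem[Lindsten et~al.(2011)]{Lin2011}
Lindsten, F., Ohlsson, H., and Ljung, L. (2011), ``Clustering Using Sum-of-Norms Regularization: With Application to Particle Filter Output Computation,'' in \emph{IEEE Statistical Signal Processing Workshop}.

\bibitem[Panahi et~al.(2017)]{Pan2017}
Panahi, A., Dubhashi, D., Johansson, F.~D., and Bhattacharyya, C. (2017), ``Clustering by Sum of Norms: Stochastic Incremental Algorithm, Convergence and Cluster Recovery,'' in \emph{Proceedings of the 34th International Conference on Machine Learning}.

\bibitem[Pelckmans et~al.(2005)]{Pel2005}
Pelckmans, K., De~Brabanter, J., Suykens, J., and De~Moor, B. (2005), ``Convex Clustering Shrinkage,'' in \emph{PASCAL Workshop on Statistics and Optimization of Clustering}.

\bibitem[Radchenko and Mukherjee(2017)]{Rad2017}
Radchenko, P. and Mukherjee, G. (2017), ``Convex Clustering via $\ell_1$ Fusion Penalization,'' \emph{Journal of the Royal Statistical Society, Series B}, 79, 1527--1546.

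\bibitem[Spielman and Teng(2004)]{Spi2004}
Spielman, D.~A. and Teng, S.-H. (2004), ``Smoothed Analysis of Algorithms: Why the Simplex Algorithm Usually Takes Polynomial Time,'' \emph{Journal of the ACM}, 51, 385--463.

\bibitem[Sun et~al.(2021)]{Sun2021}
Sun, D., Toh, K.-C., and Yuan, Y. (2021), ``Convex Clustering: Model, Theoretical Guarantee and Efficient Algorithm,'' \emph{Journal of Machine Learning Research}, 22, 1--32.

\bibitem[Tan and Witten(2015)]{Tan2015}
Tan, K.~M. and Witten, D. (2015), ``Statistical Properties of Convex Clustering,'' \emph{Electronic Journal of Statistics}, 9, 2324--2347.

\bibitem[Touw et~al.(2022)]{Tou2022}
Touw, D.~J.~W., Groenen, P.~J.~F., and Terada, Y. (2022), ``Convex Clustering through MM: An Efficient Algorithm to Perform Hierarchical Clustering,'' arXiv:2211.01877.

\bibitem[Zhang and Terada(2025)]{Zha2025}
Zhang, B. and Terada, Y. (2025), ``Tree-Guided $L_1$-Convex Clustering,'' arXiv:2503.24012.
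\end{thebibliography}

\end{document}
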